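# When Do Few Examples Suffice? A Dichotomy for Learning Bounded-Depth Query Trees over a Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems such as AutoSPARQL learn tree-shaped queries from feedback on the resources of one RDF graph, and in experiments a handful of examples is enough. We determine on which graphs the number of examples can be bounded independently of the graph's size. We fix the predicates and the query depth $d$, and let the user answer yes/no questions and point out errors in displayed results. For every class of graphs closed under deleting triples, we prove a dichotomy. Suppose that the class excludes some complete bipartite pattern of disjoint directed paths of length at most $d$. Then least general generalisation learns every union-free query tree from a constant number of examples, whatever its size. Moreover, a new algorithm learns trees with $s$ triple patterns, even with unions, from $O(s\log s)$ answers, in time linear in the graph for fixed $s$. Otherwise, on graphs with $n$ triples, every deterministic learner needs $\Omega(\log n)$ answers for single paths and $\Omega(\sqrt n)$ answers for general trees in the worst case. The constant in the first case is at most a tower of $d-1$ exponentials, and this height is optimal. We also classify arbitrary classes of graphs, provided that the guarantee must survive the addition of $d$ new resource types.

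## 1 Introduction and Motivation

People who cannot write SPARQL can usually still tell whether a resource belongs in the result they want. Lehmann and Bühmann [17] built AutoSPARQL on this observation. Its QTL algorithm computes the least general generalisation (lgg) of the bounded-depth neighbourhoods of the positive examples. Their evaluation asked how many examples are needed and whether the method is fast enough. On DBpedia, between four and nine examples sufficed. Their formal guarantee, however, is only that the process ends correctly. Later theory offers three kinds of answer, and none of them tells us on which knowledge bases few examples are enough.

*Counting Arguments:* The halving algorithm [18] learns a tree with $s$ triple patterns from $O(s\log n)$ answers on any graph with $n$ triples. This bound grows with both the query and the graph, and the algorithm votes over $n^{O(s)}$ candidates.

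*Synthetic Examples:* Tree-shaped queries are efficiently learnable if the learner may invent databases and ask about them [7, 12]. An AutoSPARQL user judges only resources that exist.

*Undirected Sparsity:* On nowhere dense classes, each fixed first-order formula with parameters is learnable from boundedly many examples [1, 5, 13]. These results ignore the direction of triples. They do not even cover graphs in which every resource is the subject of at most two triples, and their bounds depend on the formula.

We identify the directed structure that decides the question. For fixed predicates and depth, the contributions are:

- a linear-time learner, for fixed query size, on graphs without large shallow directed bicliques. It handles unions and wrong answers, and the number of answers is near-linear in the query size and polynomial in the order of the excluded biclique (Theorem 1)
- a bound on the convergence of lgg that depends on neither the query nor the size of the graph, under a weaker condition that admits dense graphs, with optimal tower height (Theorem 2, Proposition 8)
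- proofs that the first condition is necessary for classes closed under deleting triples, and that the second is necessary for any class once new resource types may be added (Theorems 3 and 4)

Section 2 fixes the model and Section 3 introduces the relevant graph patterns. Section 4 presents the new algorithm and Section 5 analyses lgg. Section 6 proves the lower bounds and the dichotomies. Related work follows in Section 7 and a discussion in Section 8.

## 2 Query Trees and Sessions

Let $\Sigma$ be a set of $\sigma\ge1$ predicates. An RDF graph $G$ is a set of $n$ triples $(x,p,y)$ with $p\in\Sigma$. Its subjects and objects form the set $V$ of *resources*, all of which may be named in queries. Walks and paths follow triples from subject to object. For $S\subseteq V$, let
$$\exists p.S=\{x\mid (x,p,y)\in G\text{ for some }y\in S\}.$$
We write $[m]=\{1,\dots,m\}$, $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Logarithms are binary. Throughout, $d\ge1$ and $t\ge2$.

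**Definition 1 (Query Tree).** A *query tree* $T$ is a rooted tree in which the edge into each non-root node $u$ carries a predicate $p_u$. Non-root leaves may carry a constant from $V$. All other nodes are variables. We define sets $S_u$ bottom-up, writing $P_u=\exists p_u.S_u$:

- $S_u=\{c\}$ at a leaf with constant $c$, and $S_u=V$ at a variable leaf;
- at an inner node, $S_u$ is the intersection of the sets $P_{u'}$ of its children $u'$.

In a *query tree with unions*, an inner node may combine these sets by any expression in $\cap$ and $\cup$ that uses each child once. The *result* $[[T]]$ is the set at the root. The *size* of $T$ is its number of edges. Its *shape* is obtained by replacing all constants by one placeholder.

Query trees are those of [17] up to notation, and they have no unions unless stated. In prefix notation, a shape of size at most $s$, where $s\ge1$, has at most $3s$ symbols. Hence there are at most $(\sigma+4)^{3s}$ such shapes, even with unions.

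Let $\mathcal F_d(G)$ be the family of results of query trees of depth at most $d$. Then $\mathcal F_0=\{V\}$, and $\mathcal F_k$ consists of all intersections of the *generators* $\exists p.S$, where $S$ is a singleton or belongs to $\mathcal F_{k-1}$. The empty intersection is $V$.

### 2.1 Sessions

**Definition 2 (Session).** A deterministic learner knows $G$, and the user has a target $A\subseteq V$. The learner may *ask* whether a resource lies in $A$. It may also *display* any set $H\subseteq V$. If $H=A$, the user accepts and the session ends. Otherwise the user names a resource on which $H$ and $A$ differ. Each reply to a question and each named resource counts as one *answer*. We write $\mathrm{cost}_d(G)$ for the least worst-case number of answers achievable for targets in $\mathcal F_d(G)$.

These are Angluin's membership and equivalence queries [2], restricted to the resources of $G$.

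For $E\subseteq V$, let $\mathrm{cl}(E)$ be the least member of $\mathcal F_d(G)$ containing $E$. For non-empty $E$, this is the result of the lgg of the examples $E$. The *lgg learner* starts with $E=\emptyset$, displays $\mathrm{cl}(E)$, adds the named resource to $E$ and repeats. It is the closure algorithm [14], and it corresponds to QTL without negative based reduction.

### 2.2 Height

**Definition 3 (Semi-Ladder, after [11]).** A *semi-ladder* of length $N$ for a family $\mathcal F$ of subsets of $V$ is a sequence $(x_1,S_1),\dots,(x_N,S_N)$ in $V\times\mathcal F$ such that $x_i\notin S_i$ and $x_i\in S_j$ for all $j<i$. The *height* of $\mathcal F$ is the greatest length of a semi-ladder. We write $h_d(G)$ for the height of $\mathcal F_d(G)$.

Subsequences of semi-ladders are semi-ladders. So the height of a union of families is at most the sum of their heights.

**Proposition 1.** *Let $h=h_d(G)$.*

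1. *The height of a family is the greatest number of strict inclusions in a chain of intersections of its members. In particular, closing it under intersection preserves its height.*
2. *The lgg learner needs at most $h$ answers, and $|\mathcal F_d(G)|\le(|V|+1)^h$.*
3. *Every set in $\mathcal F_d(G)$ is the result of a tree of depth at most $d$ in which each node has at most $h$ children.*

*Proof.* 1.) A semi-ladder gives the strict chain $V\supsetneq S_1\supsetneq S_1\cap S_2\supsetneq\cdots$. Conversely, given intersections $K_0\supsetneq\dots\supsetneq K_N$, pick $x_i\in K_{i-1}\setminus K_i$ and a member $S_i\supseteq K_i$ with $x_i\notin S_i$.

2.) We always have $\mathrm{cl}(E)\subseteq A$, so each named resource lies in $A$ and strictly enlarges $\mathrm{cl}(E)$. Consequently, every target is the closure of at most $h$ resources.

3.) At the root, scan the children and keep only those that shrink the running intersection. By 1.), at most $h$ remain. Repeat this in the subtrees. □

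## 3 Patterns in RDF Graphs

### 3.1 Sparse and Tame Graphs

**Definition 4 (Biclique).** A *biclique* of order $t$ and depth $d$ consists of $2t$ distinct resources $a_1,\dots,a_t,b_1,\dots,b_t$ and, for all $i,j$, a path of length at most $d$ from $a_i$ to $b_j$. The inner resources of all these paths must differ from each other and from the $a_i$ and $b_j$. A graph without such a biclique is *$(t,d)$-sparse*.

Graphs of out-degree less than $t$ are $(t,d)$-sparse, whatever their in-degrees. Planar graphs are $(3,d)$-sparse. For every $d$, a suitable $t$ also exists for each nowhere dense class and each class of directed bounded expansion [15].

The next patterns also prescribe the absence of certain triples.

**Definition 5 (Crossbar).** A *crossbar* of order $t$ and length $k\ge2$ consists of predicates $p_1,\dots,p_k$ and resources $y^m_{ij}$, for $0\le m\le k$ and $i,j\in[t]$. We require that $y^0_{ij}=a_i$ depends only on $i$, that $y^k_{ij}=b_j$ depends only on $j$, and that
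$$(y^{m-1}_{ij},p_m,y^m_{i'j'})\in G\iff\begin{cases}i=i'&\text{if }m=1,\\ (i,j)=(i',j')&\text{if }1<m<k,\\ j=j'&\text{if }m=k.\end{cases}$$
A *direct semi-ladder* is a semi-ladder for $\{\exists p.\{c\}\mid c\in V\}$, for a single predicate $p$. A graph is *$(t,d)$-tame* if it has no direct semi-ladder of length $t$ and no crossbar of order $t$ and length at most $d$.

The equivalence forces the $a_i$ to be pairwise distinct. The same holds for the $b_j$, and for the $t^2$ resources of each inner layer. Tame graphs can be dense, as complete bipartite graphs show.

**Proposition 2.** *Every $(t,d)$-sparse graph is $(d^2t^4,d)$-tame.*

*Proof.* In a direct semi-ladder $(x_i,\exists p.\{c_i\})$ of length $3t\le d^2t^4$, the $x_i$ are distinct and so are the $c_i$. At least $t$ of $x_{t+1},\dots,x_{3t}$ differ from $c_1,\dots,c_t$, and they form a biclique with these constants.

Given a crossbar of order $d^2t^4$ and length at most $d$, choose $t$ row indices $i$ and $t$ column indices $j$ independently and uniformly. This selects at most $2t+(d-1)t^2\le dt^2$ entries. Take two of them that are not inner entries of the same walk. One of the two depends on a random index on which the other does not. By distinctness within layers, they coincide with probability at most $1/(d^2t^4)$. There are fewer than $d^2t^4$ pairs, so some choice avoids all such coincidences. Shortening its walks to paths gives a biclique of order $t$ and depth $d$. □

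### 3.2 Funnels

Intuitively, if enough resources of a sparse graph reach the same unknown resource, then one of their walks must enter a small set that we can compute in advance.

Put $M=t^d$ and $z=2tdM^{t+1}$. A *funnel* for $X\subseteq V$ consists of one walk from each $x\in X$, each of length between $1$ and $d$, all with the same end. Its *body* is the set of resources at non-initial positions of these walks.

**Proposition 3.** *Let $G$ be $(t,d)$-sparse and $|X|=M$. There is a set $Z(X)$ of at most $z$ resources that meets the body of every funnel for $X$. For fixed $t$ and $d$, it can be computed in time $O(n)$.*

*Proof.* Start with $Z=X$. While some funnel has a body disjoint from $Z$, add this body to $Z$. Such a funnel can be found by $M$ breadth-first searches that avoid $Z$. A body has at most $dM$ elements, so it suffices to show that there are fewer than $tM^t$ rounds.

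Consider the funnel of one round, with end $c$. In the digraph formed by its walks, give each vertex other than $c$ one arc to a vertex closer to $c$. Keep the resulting paths from $X$ to $c$. They form a tree of depth at most $d$ directed towards $c$. Since the body avoids $X$, the leaves of this tree are exactly the elements of $X$. As $M>(t-1)^d$, some vertex $b$ has at least $t$ children. Hence $t$ elements of $X$ have paths to $b$ that share only $b$ and whose non-initial vertices lie in the body.

Among $tM^t$ rounds, $t$ would yield the same $t$ elements of $X$. Their bodies are pairwise disjoint, so their paths would form a biclique of order $t$ and depth $d$. □

## 4 Buffer Learning Algorithm

In this section, $G$ is $(t,d)$-sparse and trees may have unions. The algorithm does not enumerate the constants of the target. It collects resources believed to match nodes of the target. When $M$ of them have accumulated at one node, it uses Proposition 3 to guess a resource that matches a deeper node.

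**Definition 6 (State).** A *state* $q$ consists of a shape of size at most $s$ and depth at most $d$, together with *buffers*. For each constant leaf $\lambda$, with branch $u_0,\dots,u_k=\lambda$ from the root, there are buffers $B(\lambda,0),\dots,B(\lambda,k)\subseteq V$, where $|B(\lambda,m)|<M$ for $m<k$. We say that $B(\lambda,m)$ *sits at* $u_m$. The *rank* of $q$ is $\sum_{\lambda,m}|B(\lambda,m)|M^m$. In a *start state*, all buffers are empty.

A state defines sets $W_u$ bottom-up. At a variable leaf, $W_u=V$. At a constant leaf, $W_u$ is the buffer sitting there. At an inner node, we apply the node's expression to the sets $\exists p_{u'}.W_{u'}$ of its children and add all buffers sitting at the node. Let $W(q)$ be the set at the root. It is the result of a SPARQL query, since buffers can be written with UNION and VALUES.

```
1  choose a constant leaf λ; let k be its depth; m = 0; v = x;
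2  while m < k and |B(λ,m) ∪ {v}| = M do
3      choose v' in Z(B(λ,m) ∪ {v}) and m' with m < m' ≤ k;
4      v = v'; m = m';
5  add v to B(λ,m); empty B(λ,0), ..., B(λ,m−1);
```
**Function 1:** successor($q$, $x$)

The *successors* of $(q,x)$ are the states obtained from all possible choices in Function 1. The loop runs at most $d$ times, so there are at most $\gamma=s(dz)^d$ successors.

Fix a target tree $T$ with sets $S_u$, and a state of the same shape. A walk $v_m,\dots,v_k$ is *open* for $\lambda$ at level $m$ if $v_i\in S_{u_i}$ for all $i\ge m$ and $v_i\notin B(\lambda,i)$ for all $i>m$. Such a walk ends in the constant of $T$ at $\lambda$. The state is *sound* if each element of each $B(\lambda,m)$ starts an open walk for $\lambda$ at level $m$. The start state of the shape of $T$ is sound.

**Proposition 4.** *Let $q$ be sound.*

1. *$W(q)\subseteq[[T]]$, and the rank of $q$ is at most $sM^d$.*
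2. *If $x\in[[T]]\setminus W(q)$, then some successor of $(q,x)$ is sound and has larger rank.*

*Proof.* 1.) Every buffer sitting at $u$ is contained in $S_u$. By monotonicity, $W_u\subseteq S_u$ for all $u$. If $B(\lambda,k)$ is empty, then $\lambda$ contributes less than $M^k$ to the rank. Otherwise $B(\lambda,k)$ consists of the constant at $\lambda$. In that case no walk is open for $\lambda$ at a level $m<k$, so $\lambda$ contributes exactly $M^k$.

2.) Suppose $v\in S_u\setminus W_u$ at an inner node $u$. By monotonicity, some child $u'$ satisfies $v\in\exists p_{u'}.S_{u'}$ and $v\notin\exists p_{u'}.W_{u'}$. So there is a triple from $v$ to a resource in $S_{u'}\setminus W_{u'}$. Starting with $x$ at the root, we descend in this way to a leaf $\lambda$. It is a constant leaf, because $W_u=V$ at variable leaves. Choose this $\lambda$ in Line 1. Then the following invariant holds initially:

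> $v\notin B(\lambda,m)$, and $v$ starts an open walk for $\lambda$ at level $m$.

If the loop condition holds, the open walks from the $M$ elements of $B(\lambda,m)\cup\{v\}$ form a funnel. By Proposition 3, one of them contains an element $v'$ of $Z(B(\lambda,m)\cup\{v\})$ at a level $m'>m$. By openness, $v'\notin B(\lambda,m')$, and the rest of that walk is open at level $m'$. Choosing $v'$ and $m'$ therefore preserves the invariant.

In Line 5, adding $v$ can destroy openness only for walks for $\lambda$ at levels smaller than $m$, and the buffers of those levels are emptied. So the new state is sound. The rank gains $M^m$ and loses at most $(M-1)(1+\dots+M^{m-1})=M^m-1$. □

The learner does not know which choices are right, so it follows all of them and takes a weighted vote.

```
input: RDF graph G, bounds s, t, d
1  pool = all start states, each with weight 1;
2  repeat
3      display H = {x | the states q with x ∈ W(q) carry more than half the weight};
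4      if the user accepts then stop, else let x be the named resource;
5      foreach q in the pool of Line 3 such that W(q) and H agree on x do
6          let w be the weight of q; give q weight w/4;
7          if x ∉ H then add each successor of (q,x) with weight w/(4γ);
```
**Algorithm 2:** Buffer learner.

**Theorem 1.** *Let $G$ be $(t,d)$-sparse. Let $A$ be the result of a query tree with unions, of size at most $s$ and depth at most $d$. Suppose that the user accepts exactly when $H=A$, but up to $e$ times names a resource on which $H$ is correct. Then Algorithm 2, given $s,t,d$, stops after*
$$O\!\left(e+s\,t^{d^2}\big(\log(\sigma s)+d^2t\log t\big)\right)$$
*answers. For fixed $\sigma,s,t,d,e$, it runs in time $O(n)$, and a SPARQL query with result $A$ can be produced within the same bound.*

*Proof.* The initial weight is at most $(\sigma+4)^{3s}$. The states treated in Line 5 carry at least half of the weight. Each of them, together with its successors, retains at most half of its own weight. So every answer multiplies the total weight by at most $3/4$.

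We follow one sound state $q$, beginning with the start state of the target's shape. If $W(q)$ and $H$ disagree on $x$, its weight is unchanged. If they agree and the answer is wrong, we stay with $q$ and lose a factor $4$.

If they agree and the answer is right, then $W(q)\subseteq A$ forces $x\in A\setminus W(q)$, and so $x\notin H$. We move to the sound successor from Proposition 4 and lose a factor $4\gamma$. By the rank bound, this happens at most $sM^d$ times.

After $r$ answers, we therefore have
$$4^{-e}(4\gamma)^{-sM^d}\le(3/4)^r(\sigma+4)^{3s}.$$
Since $M^d=t^{d^2}$ and $\log\gamma=O(\log s+d^2t\log t)$, the bound on $r$ follows.

The size of the pool is then bounded independently of $n$, and each $W(q)$ and each $Z(X)$ takes linear time. After acceptance, $A$ is known. From every start state, search to depth $sM^d$ as follows: whenever $W(q)\subsetneq A$, pick some $x\in A\setminus W(q)$ and branch over the successors of $(q,x)$. By Proposition 4, the search finds a state with $W(q)=A$, and we output its query. □

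## 5 Convergence of Least General Generalisation

We now remove the dependence on the query size. Trees are union-free in this section, and the graph only has to be tame.

### 5.1 Finding a Crossbar

**Proposition 5.** *Suppose $G$ has no direct semi-ladder of length $t$. Let $T_1,\dots,T_N$ share a shape of size $s$ and depth $k$ with exactly one edge at the root, and let $(x_j,[[T_j]])_{j\in[N]}$ be a semi-ladder. If $h\ge\max(t,h_{k-1}(G))$ and $N\ge2^{11s^2t^2h}$, then $G$ has a crossbar of order $t$ and length at most $k$.*

*Proof.* Write $S^j_u$ and $P^j_u$ for the sets of $T_j$. Let $p$ be the predicate of the root edge, and let $O^j=\{y\mid(x_j,p,y)\in G\}$. Put
$$Q=s(4t)^k,\qquad L=tskQ^t,\qquad\varepsilon=1/(4kL^3).$$
Since $k\le s$, we have $Q\le2^{2st}$, $L\le2^{3st^2}$ and $1/\varepsilon\le2^{10st^2}$. Hence $\varepsilon^{sh}N\ge2$.

*Step 1 (common or rare).* Consider $s$ indexed families: $(O^j)_j$, and $(P^j_u)_j$ for each node $u$ of depth at least $2$. Each has height at most $h$. For the first, this holds because a semi-ladder for it, read backwards, gives a direct semi-ladder. The others lie in $\mathcal F_{k-1}(G)$.

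Relative to $I\subseteq[N]$, call a resource *common* in a family if it lies in the $j$-th set for all $j\in I$. Call it *rare* if it does so for at most $\varepsilon|I|$ indices $j\in I$. Start with $I=[N]$. While some resource is neither common nor rare in some family, restrict $I$ to the indices whose sets contain it.

Each restriction strictly enlarges the intersection of that family over $I$ and shrinks none of the other intersections. By Proposition 1, there are at most $sh$ restrictions. At the end, $|I|\ge\varepsilon^{sh}N\ge2$, and every resource is common or rare in each family. Split $I$ into a lower half $I^-$ and an upper half $I^+$, each of size at least $|I|/3$.

*Step 2 (walks).* Let $i\in I^+$ and $j\in I^-$. Let $u_1$ be the child of the root and $y^0=x_i$. Then $y^0\in P^j_{u_1}\setminus P^i_{u_1}$.

Given $y^{m-1}\in P^j_{u_m}\setminus P^i_{u_m}$, pick $y^m\in S^j_{u_m}$ with $(y^{m-1},p_{u_m},y^m)\in G$. Necessarily $y^m\notin S^i_{u_m}$. If $u_m$ is an inner node, it has a child $u_{m+1}$ with $y^m\in P^j_{u_{m+1}}\setminus P^i_{u_{m+1}}$, and we continue. Otherwise $u_m$ is a constant leaf, $y^m$ is its constant in $T_j$, and we stop.

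For $m\ge2$, the resource $y^{m-1}$ is not common in the family of $u_m$, so it is rare there. Also $y^1\notin O^j$, because $y^1\in S^j_{u_1}$ and $x_j\notin[[T_j]]$. So $y^1$ is rare in the first family.

*Step 3 (rows and columns).* Choose $i_1,\dots,i_Q\in I^+$ and $j_1,\dots,j_L\in I^-$ independently and uniformly. For *row* $\alpha$ and *column* $\beta$, write $y^m_{\alpha\beta}$ for the walk of $(i_\alpha,j_\beta)$ and $\lambda_{\alpha\beta}$ for its leaf. Consider the following events:

- $y^1_{\alpha\beta}\in O^{i_{\alpha'}}$, where $\alpha'\ne\alpha$;
- $y^{m-1}_{\alpha\beta}\in P^{j_{\beta'}}_{u_m}$, where $\beta'\ne\beta$, $m\ge2$, and $u_m$ is the node of depth $m$ on the branch to $\lambda_{\alpha\beta}$, if there is one.

There are at most $kL^3$ events. Conditioned on $i_\alpha$ and $j_\beta$, each has probability at most $3\varepsilon$ by rarity. Since $3\varepsilon kL^3<1$, we can fix a choice for which none occurs. Then:

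(A) $(x_{i_{\alpha'}},p,y^1_{\alpha\beta})\in G$ if and only if $\alpha'=\alpha$.

(B) If $\lambda_{\alpha\beta}=\lambda_{\alpha'\beta'}$ and $\beta\ne\beta'$, then $(y^{m-1}_{\alpha\beta},p_{u_m},y^m_{\alpha'\beta'})\notin G$ for every node $u_m$ with $m\ge2$ on that branch.

Indeed, a triple as in (B) would put $y^{m-1}_{\alpha\beta}$ into $P^{j_{\beta'}}_{u_m}$.

*Step 4 (one column).* Fix $\beta$. Some set $R$ of at least $(4t)^k$ rows has the same leaf $\lambda_{\alpha\beta}=\lambda$, of depth $r\le k$. For $m\in[r]$ and $\alpha'\in R$, let
$$D_m(\alpha')=\{\alpha\in R\mid(y^{m-1}_{\alpha\beta},p_{u_m},y^m_{\alpha'\beta})\in G\}.$$
By (A), $D_1(\alpha')=\{\alpha'\}$. Also $D_r(\alpha')=R$, since all these walks end in the same constant. Let $\mu$ be least such that $|D_\mu(\alpha^*)|\ge(4t)^\mu$ for some $\alpha^*\in R$. Then $2\le\mu\le r$. Put $b_\beta=y^\mu_{\alpha^*\beta}$.

Form an undirected graph on $D_\mu(\alpha^*)$ by joining distinct rows $\alpha,\alpha'$ whenever $\alpha\in D_m(\alpha')$ for some $m<\mu$. By the minimality of $\mu$, each $\alpha'$ accounts for at most $2(4t)^{\mu-1}-1$ edges. So the average degree plus one is at most $4(4t)^{\mu-1}$. By Turán's theorem, there is an independent set $R_\beta$ of $t$ rows. For $\alpha,\alpha'\in R_\beta$, we obtain:

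(C) $(y^{\mu-1}_{\alpha\beta},p_{u_\mu},b_\beta)\in G$, and for $m<\mu$ we have $(y^{m-1}_{\alpha\beta},p_{u_m},y^m_{\alpha'\beta})\in G$ if and only if $\alpha=\alpha'$.

*Step 5 (combining columns).* The triple $(\lambda,\mu,R_\beta)$ takes at most $skQ^t$ values, so $t$ columns share it. Take these columns and their $t$ common rows, with the resources $y^m_{\alpha\beta}$ for $m<\mu$ and the $b_\beta$ as the last layer. The condition of Definition 5 holds for $m=1$ by (A). For $m\ge2$, it holds within a column by (C) and between different columns by (B). This is a crossbar of order $t$ and length $\mu$. □

### 5.2 Number of Examples

**Theorem 2.** *If $G$ is $(t,d)$-tame, then*
$$h_d(G)\le\exp_{d-1}\big((\sigma t+2)^{4d+8}\big).$$
*Hence the lgg learner needs at most this many answers for every union-free query tree of depth at most $d$.*

*Proof.* Put $\kappa=2d+4$, $g_1=\sigma t+2\ge4$ and $g_k=2^{g_{k-1}^\kappa}$. We show $h_k(G)\le g_k$ for $k\le d$. By Proposition 1, it suffices to bound the height of the generators of $\mathcal F_k$.

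*Induction Base* ($k=1$): For each predicate $p$, the sets $\exists p.\{c\}$ have height at most $t-1$, and $\exists p.V$ adds at most one. So $h_1(G)\le\sigma t$.

*Induction Step* ($k>1$): Let $g=g_{k-1}$, so that $g\ge\max(\sigma,t,4,h_{k-1}(G))$. By Proposition 1, each generator is the result of a tree with one root edge, depth at most $k$ and size at most $s=2g^{k-1}$. These trees have at most $(\sigma+4)^{3s}\le2^{3sg}$ shapes. A semi-ladder of length $2^{14s^2g^3}$ would contain one of length $2^{11s^2g^3}$ with a single shape. Proposition 5 with $h=g$ would then give a forbidden crossbar. Therefore
$$h_k(G)<2^{14s^2g^3}=2^{56g^{2k+1}}\le g_k.$$

Finally, $g_k^{2\kappa}=2^{2\kappa g_{k-1}^\kappa}\le2^{g_{k-1}^{2\kappa}}$. It follows that $g_d\le\exp_{d-1}(g_1^{2\kappa})$. □

### 5.3 Fitting and Yes/No Questions

The main loop of AutoSPARQL starts from a positive example $x_0$ and asks yes/no questions. With such questions alone, no constant bound is possible. For instance, if the triples are $(x_0,p,c_i)$ and $(x_i,p,c_i)$ for $i\in[m]$, where $m\ge2$, then the target $\{x_0\}$ is confirmed only after asking about every $x_i$. Bounded height still gives a strategy that is optimal up to a constant factor on each individual graph.

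**Proposition 6.** *Fix $\sigma,d,h$, and consider graphs with $h_d(G)\le h$.*

1. *Given labelled resources, a query tree of depth at most $d$ that misclassifies the fewest of them can be found in polynomial time.*
2. *Let $\mathrm{opt}(G,x_0)$ be the least worst-case number of yes/no questions that determine a target in $\mathcal F_d(G)$ containing $x_0$. A polynomial-time strategy needs at most $h\cdot\mathrm{opt}(G,x_0)$ questions.*

*Proof.* 1.) By Proposition 1, each $\mathcal F_k$ with $k\le d$ has polynomial size. We list it from $\mathcal F_{k-1}$ by breadth-first search, intersecting each set found with each generator. This also yields defining trees with at most $h$ children per node. We then choose the best set in $\mathcal F_d$.

2.) A *cover* of $K$ is a minimal member of $\mathcal F_d(G)$ that strictly contains $K$. Start with $K=\mathrm{cl}(\{x_0\})$. For each cover $K'$, ask about one $v\in K'\setminus K$. If the answer is yes, then $K'=\mathrm{cl}(K\cup\{v\})\subseteq A$, and we continue from $K'$. If all answers are no, then $A=K$. Questions are asked at no more than $h$ sets $K$.

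Two different covers of $K$ intersect in $K$, so the sets $K'\setminus K$ are disjoint. When the target is $K$, every strategy must ask a question in each of them. Hence $K$ has at most $\mathrm{opt}(G,x_0)$ covers. □

## 6 Lower Bounds and Dichotomies

All lower bounds use one adversary argument. They hold for learners with unlimited time that may display arbitrary sets.

**Proposition 7.** *Let $V_1,\dots,V_r\subseteq V$ be disjoint, each with a chain of $m$ distinct subsets. Suppose that every union of one member from each chain is a possible target. Then every learner needs at least $r\lfloor\log m\rfloor$ answers for one of these targets.*

*Proof.* The user maintains an interval of each chain, such that all combinations are consistent with the answers so far. A question about $v\in V_g$ splits the $g$-th interval in two, and the user keeps the larger part. All other questions are answered with no.

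Suppose that $H$ is displayed while some interval has at least two members. Cut this interval in the middle. Choose $v$ in the first set above the cut but not in the last set below it. The user names $v$ and keeps the half that disagrees with $H$ on $v$.

Each answer lowers the sum of $\lfloor\log|J|\rfloor$ over the intervals $J$ by at most one. The session cannot end while this sum is positive. □

### 6.1 Classes Closed under Deleting Triples

**Theorem 3 (Dichotomy).** *Fix $\Sigma$ and $d$. Let $\mathcal C$ be a class of RDF graphs closed under deleting triples, and consider trees of depth at most $d$.*

*(a) Suppose that, for some $t$, all members of $\mathcal C$ are $(t,d)$-sparse. Then the following hold on $\mathcal C$, with constants depending on $\sigma,t,d$:*

- *Query trees with unions of size at most a given $s\ge2$ are learned from $O(s\log s)$ answers, in time $O(n)$ for fixed $s$.*
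- *The lgg learner learns every union-free query tree from $O(1)$ answers.*
- *On each graph, every union-free query tree has the same result as one of size $O(1)$, and a best-fitting union-free tree can be found in polynomial time.*

*(b) Otherwise, for all $r,\ell\ge1$, some $G\in\mathcal C$ with at most $dr^24^\ell$ triples forces every learner to use at least $r\ell$ answers for some union-free tree with $r$ leaves. In particular, in the worst case over $\mathcal C$, single paths require $\Omega(\log n)$ answers and general trees require $\Omega(\sqrt n)$ answers.*

*Proof.* (a) The first item is Theorem 1. By Proposition 2 and Theorem 2, $h_d$ is bounded on $\mathcal C$. The other items then follow from Propositions 1 and 6.

(b) The class contains bicliques of depth $d$ and arbitrarily large order. Colour each pair $(i,j)$ by the sequence of predicates on its path. There are finitely many colours. By Ramsey's theorem for complete bipartite graphs, some member of $\mathcal C$ has a biclique of order $r2^\ell$ whose paths all carry the same sequence $p_1,\dots,p_k$.

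Index both sides by $[r]\times[2^\ell]$. Keep the path from $a_{g,i}$ to $b_{g',j}$ exactly when $g\ne g'$ or $i\ge j$, and delete all other triples. The resulting graph lies in $\mathcal C$ and has at most $dr^24^\ell$ triples. Its walks of length $k$ are exactly the retained paths.

For $j_1,\dots,j_r\in[2^\ell]$, take the tree consisting of $r$ paths from the root, each labelled $p_1,\dots,p_k$, where the $g$-th path ends in the constant $b_{g,j_g}$. Its result is $\{a_{g,i}\mid g\in[r],\ i\ge j_g\}$. Proposition 7 gives the bound $r\ell$. The two special cases are $r=1$ and $\ell=1$. □

The trees in (b) have size at most $s=dr$. For $2^\ell\ge r$, the lower bound is $\Omega(s\log n)$, which matches the halving algorithm. So the factor $\log n$ in the counting bound can be removed exactly in case (a).

### 6.2 Arbitrary Classes

Without a closure assumption, other triples may hide a pattern from all queries. We therefore ask for a guarantee that survives a small extension of the schema. A *typing* of $G$ uses one new predicate $\mathit{type}$ and $d$ new resources $C_0,\dots,C_{d-1}$. It adds any set of triples $(v,\mathit{type},C_m)$ with $v\in V$.

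**Theorem 4.** *Fix $\Sigma$ and $d$, and let $\mathcal C$ be any class of RDF graphs. Then $\mathrm{cost}_d$ is bounded on the typings of members of $\mathcal C$ if and only if, for some $t$, all members of $\mathcal C$ are $(t,d)$-tame. In that case, the lgg learner needs $O(1)$ answers.*

*Proof.* Let $G$ be $(t,d)$-tame and consider a typing of $G$. The new predicate has at most $d$ objects. So a direct semi-ladder using it has length at most $d+1$, and a crossbar using it has order at most $d$. All other crossbars lie in $G$. So do all other direct semi-ladders, once their first and last pairs are dropped. The typing is thus $(t+d+1,d)$-tame, and Theorem 2 applies.

Conversely, let $t$ be arbitrary and suppose that $G$ is not $(t,d)$-tame. A direct semi-ladder of length $t$ gives a chain of $t+1$ targets. In this case, $\mathrm{cost}_d(G)\ge\lfloor\log(t+1)\rfloor$ by Proposition 7.

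Otherwise $G$ has a crossbar of order $t$ and length $k\le d$. Give type $C_0$ to all $a_i$, type $C_1$ to the $y^1_{ij}$ with $i\ne j$, and type $C_m$ to all $y^m_{ij}$ for $2\le m<k$. Let $T_j$ be the path $p_1,\dots,p_k$ ending in $b_j$, with an additional $\mathit{type}$ edge to $C_m$ at its node of depth $m$, for each $m<k$. This tree has depth $k$. By Definition 5, its result is $\{a_i\mid i\ne j\}$.

Intersecting these results with each other and with $\exists\mathit{type}.\{C_0\}$ gives every subset of $\{a_1,\dots,a_t\}$. Proposition 7 with $r=t$ and $m=2$ shows that this typing has cost at least $t$. □

### 6.3 The Height of the Tower

**Proposition 8.** *For every $d$ and every even $m\ge8$, there is an $(m+1,d)$-sparse graph $G$ with one predicate such that $\mathrm{cost}_d(G)\ge\exp_{d-1}(m/4)$. On this graph, the lgg learner needs at least that many answers even for a path without constants.*

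*Proof.* Let $Y_0$ be a set of $m$ constants. Split $Y_k$ into pairs, and let $Y_{k+1}$ consist of the subsets of $Y_k$ that contain exactly one element of each pair. Then $|Y_{k+1}|=2^{|Y_k|/2}$. Since $2x-2\ge x$ for $x\ge2$, induction gives $|Y_k|\ge4\exp_k(m/4)$.

For $y\in Y_0$, let $T_y$ be a leaf with constant $y$. For $y\in Y_{k+1}$, let $T_y$ be a root with a $p$-edge to a copy of $T_{y'}$ for each $y'\in y$. For $y\in Y_{d-1}$, create a root $a_y$ with a $p$-edge to a new copy of $T_{y'}$ for each $y'\in Y_{d-1}\setminus\{y\}$. The graph $G$ arises from these trees by turning variable nodes into distinct resources and identifying equal constants. Only the $m$ constants have in-degree above one, so $G$ is $(m+1,d)$-sparse.

No member of $Y_{k+1}$ contains another. By induction, for $y,y'\in Y_k$, the root of a copy of $T_{y'}$ matches $T_y$ exactly when $y=y'$. Only the $a_y$ start walks of length $d$. So for $y\in Y_{d-1}$, a $p$-edge followed by $T_y$ has result $\{a_{y'}\mid y'\ne y\}$. The path of length $d$ without constants returns all $a_y$.

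Hence every subset $E$ of the $a_y$ lies in $\mathcal F_d(G)$, and Proposition 7 gives the first claim. The second follows from $\mathrm{cl}(E)=E$. □

Together with Proposition 2 and Theorem 2, this shows that for fixed $\sigma$ and $d$, the largest cost among $(t,d)$-sparse graphs is $\exp_{d-1}(t^{\Theta(1)})$. It also separates the two learners, since Algorithm 2 learns the path in Proposition 8 from a number of answers polynomial in $m$.

## 7 Related Work

Query trees, their lgg and the interactive setting come from Lehmann and Bühmann [17]. Bonifati, Ciucanu and Staworko [6] study interactive learning of joins on a given database, and Barceló and Romero [4] study the complexity of fitting. Ten Cate and Dalmau [7] and Funk, Jung and Lutz [12] give efficient learners that construct their own examples. Without restrictions on the data, ten Cate, Funk, Jung and Lutz prove negative results for efficient PAC learning [9] and for the sample efficiency of most specific fitting queries [8]. Theorems 3 and 4 describe the data on which most specific query trees need only boundedly many examples.

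Learning over a fixed background structure was formalised by Grohe and Turán [13]. Adler and Adler [1] show that nowhere dense classes are stable, which gives each fixed formula a finite mistake bound [10]. Van Bergerem, Grohe and Ritzert [5] give a fixed-parameter learner on such classes. Their learner, like ours, may use more constants than the target. These results cover all of first-order logic. For query trees, Theorem 1 needs a weaker, directed hypothesis at a single depth, and its bound is near-linear in the query size.

The closest structural results concern undirected graphs. Fabiański, Pilipczuk, Siebertz and Toruńczyk [11] use semi-ladders to bound the rounds of exploration algorithms, and they bound semi-ladders for positive distance formulas. They also note that long semi-ladders of edges force bicliques, which is essentially the depth-one case of our bound for sparse graphs. Mählmann and Siebertz [20] prove that existential positive transductions of nowhere dense classes are semi-ladder-free. They characterise semi-ladder-free monadically dependent classes by forbidden patterns related to our crossbars. Both papers treat one formula at a time. Theorem 2 covers all query trees of a given depth at once, with any number of constants, and it includes directed classes whose underlying graphs encode all graphs. Sparse digraph classes are developed in [15].

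Several tools are borrowed. The vote in Algorithm 2 is weighted majority [19], and splitting weighted copies of a learner to guess missing information follows Auer and Long [3]. Proposition 3 uses the standard fact that a maximal packing yields a hitting set. Step 1 of Proposition 5 is a one-sided form of the extraction of good sets by Malliaris and Shelah [21]. Iterated antichains are a familiar source of towers for $\mathcal{EL}$ concepts (compare [16]).

## 8 Discussion and Conclusions

*Number of questions:* The theorems determine when the user's effort can be bounded independently of the graph and the query. They do not predict the figures observed in [17]. Our worst-case constants are much larger, and we have not measured $t$ on DBpedia. The constant bounds also require a user who points out errors. For yes/no questions alone, the guarantee is the relative one of Proposition 6.

*Efficiency:* Algorithm 2 is linear in the graph, but the hidden factor grows exponentially with $s$ and $t$. Its intermediate displays are majority votes, and its final query may list resources. The lgg learner displays only results of query trees. Its running time is polynomial on sparse or tame classes, with an exponent that depends on the class.

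*Expressiveness:* UNION was left out of QTL because it enlarges the search space. On sparse graphs, Theorem 1 gives the same bound with and without it. The size-independent bound cannot extend to unions, because on a graph of disjoint triples they define every non-empty set of subjects. Cyclic patterns, FILTER and unbounded depth are not covered.

*Noise:* On sparse graphs, each wrongly named resource adds only a constant to the bound of Theorem 1.

*Overall:* At fixed depth and with fixed predicates, a class closed under deleting triples admits learning from boundedly many answers exactly when it excludes a shallow directed biclique. Whenever any deterministic learner achieves such a bound, plain least general generalisation does too.
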